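# Sharp Time-Scale Thresholds for Data Hypercleaning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-loop penalty flow for data hypercleaning with a logistic model and ridge parameter $\rho$. The known convergence guarantee requires a time-scale separation of order $\rho^{-2}$. We ask how much separation a fixed training set needs as $\rho\to0$, and show that the answer is always smaller by a power of $\rho$. For two classes, under a mild nondegeneracy condition, we determine it up to constant factors. It is $\Theta(1)$ if no two signed examples form an obtuse angle, $\Theta(\log^2(1/\rho))$ for every other separable set, and $\Theta(\rho^{-2(1-b)})$ for a nonseparable set. Here $b$ is the smallest sum of two barycentric coordinates of the origin in a simplex of signed examples that surrounds it. The upper bounds are global, and the lower bounds come from periodic orbits. We also give upper bounds for any number of classes and prove that label smoothing makes the threshold bounded in $\rho$.

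## 1 Introduction

Data hypercleaning [2] learns one weight per training example, so that the model fitted to the reweighted data performs well on a validation set. With logistic training losses $\ell_i$, validation loss $f$ and sigmoid $\sigma$, it is the bilevel problem

$$
\min_{w\in\mathbb R^n}F(w):=f(\theta^*(w)),\qquad \theta^*(w)=\arg\min_{\theta}\ g(w,\theta),\qquad g(w,\theta):=\frac1n\sum_{i=1}^n\sigma(w_i)\,\ell_i(\theta)+\frac\rho2\|\theta\|^2. \tag{P}
$$

Lee, Kwon and Kwon [1] analyze a continuous-time form of the penalty method of [3], in which a tracker follows $\theta^*(w)$ at relative speed $\eta$. Their Lyapunov argument needs $\eta$ of order $C^2$, where $C$ converts the tracker's gradient residual into an error in the $w$-gradient. Strong convexity gives $C$ of order $1/\rho$. They use the resulting $\rho^{-2}$ law to interpret their hypercleaning experiments.

In (P), however, one weight multiplies both the force that an example exerts and the curvature that it contributes. Bounding the two separately discards this relation. We therefore ask:

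*For a fixed training set, how fast must the tracker be as the regularization vanishes?*

Table 1 gives the answer. Like the threshold for $\eta$ in [1], ours must work for every validation set and every penalty.

| Model | Training set | Threshold for $\eta$ |
|---|---|---|
| Two classes | no obtuse pair of signed examples | $\Theta(1)$ |
| Two classes | separable, with an obtuse pair | $\Theta(\log^2(1/\rho))$ |
| Two classes | nonseparable | $\Theta(\rho^{-2(1-b)})$ |
| $q$ classes | separable with margin $\gamma$ | at most $100\gamma^{-4}\log^2(q/\rho)$ |
| $q$ classes | nonseparable | $O(\rho^{-2/(1+b)})$ |
| $q$ classes, smoothed labels | arbitrary | $O(1)$ |

*Table 1: Thresholds as $\rho\to0$. The bound of [1] is of order $\rho^{-2}$ in every row. The number $b>0$ is given in Definition 2.2, and the first three rows use Assumption 2.3.*

The exponent has a mechanical explanation. A badly misclassified example has slope close to one and almost no curvature. Two such examples can pull against each other along a direction in which only the ridge supplies curvature. Their combined pull must be balanced by well-classified examples, whose slopes are small and whose weights cannot exceed one. This caps the pull at order $\rho^b$, so the relevant ratio of force to curvature is $\rho^{b-1}$.

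**Related Work.** Sufficient time-scale ratios for general minimax problems appear in [4, 5], and local stability is studied in [6, 7]. Ha [8] uses a limit cycle to show that a ratio quadratic in the condition number is necessary over nonconvex–PŁ games. For single-loop bilevel methods, the dependence on the condition number was recently sharpened in [9, 10]. These works treat general function classes, and their hard instances change with the condition number. Here the training data are fixed and only the ridge varies.

The closest study of reweighting dynamics is by Ivanova and Ablin [11], who examine a warm-started hypergradient flow at extreme speed ratios. Separability is known to govern logistic regression with fixed weights [12, 13]. Our proofs use the Dikin–Stewart–Todd bound for weighted least squares [14, 15, 16] and the Hopf theorem of Chow, Mallet-Paret and Yorke [18]. Lemma 3.3 is a damped, continuous-time variant of the perceptron cycling theorem [17], and Lemma A.2 is a form of Hoffman's bound [19]. We are not aware of earlier matching bounds for (P).

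## 2 Preliminaries

**Assumption 2.1.** There are $q\ge2$ classes, and

$$
\ell_i(\theta)=\log\sum_{k=0}^{q-1}e^{-\langle a_{ik},\theta\rangle},\qquad a_{i0}=0,\qquad a_{ik}\in\mathbb R^d,\quad 0<\|a_{ik}\|\le1\ \ (k\ge1).
$$

The validation loss $f$ is an average of finitely many functions of the same form.

For softmax regression with features $x_i$ and labels $y_i$, the vectors $a_{ik}$ are $x_i\otimes(e_{y_i}-e_y)$, where $y$ ranges over the wrong classes. We write $\alpha=(i,k)$ for indices with $k\ge1$. When $q=2$ we write $a_i=a_{i1}$ and call it a *signed example*.

The training set is *separable with margin* $\gamma>0$ if some unit vector $e$ satisfies $\langle a_\alpha,e\rangle\ge\gamma$ for all $\alpha$. It is nonseparable exactly when $0\in\operatorname{conv}\{a_\alpha\}$.

**Definition 2.2.** A *positive circuit* is a minimal index set $S$ with $0\in\operatorname{conv}\{a_\alpha:\alpha\in S\}$. Its barycentric coordinates are the numbers $c^S_\alpha>0$ with $\sum_Sc^S_\alpha=1$ and $\sum_Sc^S_\alpha a_\alpha=0$. For a nonseparable training set, let

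$$
b:=\min\bigl\{c^S_\alpha+c^S_{\alpha'}:\ S\text{ a positive circuit},\ \alpha\ne\alpha'\in S\bigr\}\in(0,1].
$$

Up to scale, $c^S$ is the only linear relation on $S$, since a second one could be used to shrink the support. Thus every proper subset of $S$ is linearly independent.

The two-class classification uses one more condition.

**Assumption 2.3.** No signed example is a negative multiple of another.

Under this assumption every positive circuit has at least three elements, so $b\le2/3$.

**Notation.** We take $0<\rho\le1/e$ and set $\Lambda=\log(1/\rho)$, $s_i=\sigma(w_i)$ and $\omega_i=s_i/n$. The letter $K$ denotes positive constants that depend only on the training vectors and may change between lines. The same applies to the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$. The symbol $\mathbb E_t$ denotes the average over $t\in[0,T]$.

## 3 Continuous-Time Framework for Hypercleaning

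### 3.1 The Coupled Flow and Its Threshold

Fix a penalty $\lambda>0$ and define

$$
G(w,\theta)=g(w,\theta)-g(w,\theta^*(w)),\qquad \mathcal L_\lambda=f(\theta)+\lambda G(w,\theta),\qquad \Phi(w)=\min_\theta\mathcal L_\lambda(w,\theta).
$$

Let $\theta^*_\lambda(w)$ attain the last minimum. The lifted-penalty flow of [1] is

$$
\dot w=-\lambda\bigl(\nabla_wg(w,\theta)-\nabla_wg(w,\zeta)\bigr),\qquad \dot\theta=-\delta\nabla_\theta\mathcal L_\lambda(w,\theta),\qquad \dot\zeta=-\eta\lambda\nabla_\theta g(w,\zeta). \tag{1}
$$

The losses have bounded gradients, so the ridge keeps $\theta$ and $\zeta$ bounded, and solutions exist for all $t\ge0$. In the variables $s$, the first equation reads

$$
\dot s_i=-\tfrac\lambda n\,s_i^2(1-s_i)^2\bigl(\ell_i(\theta)-\ell_i(\zeta)\bigr).
$$

Hence (1) extends smoothly to $s\in[0,1]^n$, and every face of this cube is invariant. The maps $\theta^*$, $\nabla F$ and $\nabla\Phi$ extend continuously to the cube. Gradients of $F$ and $\Phi$ are always taken in $w$.

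**Definition 3.1.** Fix the training set and $\rho$. A speed $\eta>0$ is *admissible* if, for every validation set and all $\lambda,\delta,R>0$, there is $\Gamma<\infty$ such that

$$
\mathbb E_t\|\nabla\Phi(w(t))\|^2\le\Gamma/T\qquad\text{for all }T>0 \tag{2}
$$

along every solution with $w(0)\in\mathbb R^n$ and $\|\theta(0)\|,\|\zeta(0)\|\le R$. The *threshold* $\eta_*(\rho)$ is the infimum of the admissible speeds.

Theorem 4.3 of [1] gives (2) when $\eta\ge1/(8n\rho^2)$ and $\delta\ge1/(32n\rho^2)$. Our upper bounds hold for all $\delta>0$ and our lower bounds for all $\delta\ge2\eta$. Restricting the definition to large $\delta$ would therefore change none of the results.

### 3.2 A Toolkit for Reweighted Logistic Losses

We use the Lyapunov template of [1] with both gap weights equal to one:

$$
W=\mathcal L_\lambda(w,\theta)+\lambda G(w,\zeta)\ge0.
$$

The tracker's residual and deviation are

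$$
r=\nabla_\theta g(w,\zeta),\qquad \mathcal D=\sum_i\omega_i\,|\ell_i(\zeta)-\ell_i(\theta^*(w))|.
$$

The four lemmas below are proved in Appendices A and B.

**Lemma 3.2 (Absorption).** Suppose that a solution of (1) satisfies, for all $t\ge t_0$,

$$
\mathcal D\le\sqrt\eta\,\|r\|,\qquad \|\nabla_w\mathcal L_\lambda-\nabla\Phi\|\le C_y\|\nabla_\theta\mathcal L_\lambda\|.
$$

Then $\int_{t_0}^\infty\|\nabla\Phi\|^2dt\le(1+C_y^2/\delta)\,W(t_0)$. The second hypothesis always holds with $C_y=2/\rho$. If the first holds with $t_0$ depending only on $R$ and the problem parameters, then $\eta$ is admissible.

The next lemma confines the tracker, however the weights move.

**Lemma 3.3 (Confinement).** For every finite family $(v_j)$ in the unit ball there is $M<\infty$ with the following property. Let $L,\rho>0$, and let a $C^1$ curve satisfy

$$
\dot\zeta=\sum_j\mu_j(t)v_j-\rho\zeta,\qquad \mu_j\ge0,\qquad \sum_{j:\ \langle v_j,\zeta\rangle>L}\mu_j\le\rho.
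$$

Then $\|\zeta(t)\|^2\le1+ML^2+e^{-\rho t}\|\zeta(0)\|^2$.

The main estimate replaces the conversion constant $1/\rho$.

**Lemma 3.4 (Conversion).** Let $\beta=1$ for separable data. For nonseparable data, let $\beta=b$ if $q=2$ and $\beta=b/(1+b)$ if $q\ge3$. For every $\rho>0$, all weights $\omega_i\ge0$ with $\sum_i\omega_i\le1$, and every $\zeta$,

$$
\mathcal D\le K\bigl(\rho^{\beta-1}+\|\zeta\|+\|\theta^*\|\bigr)\|r\|.
$$

For the lower bounds, let $q=2$. We call $\bar s\in[0,1]^n$ a *configuration* if:

1. The set $I=\{i:0<\bar s_i<1\}$ is nonempty, and $(a_i)_{i\in I}$ is linearly independent. We denote its span by $V$.
2. $a_i\in V$ whenever $\bar s_i=1$.
3. The point $\bar\theta=\theta^*(\bar s)$, which lies in $V$, has norm at least one.

At $(\bar s,\bar\theta)$, let $H:V\to V$ be the restriction of $\nabla^2_{\theta\theta}g$, and let $B:\mathbb R^I\to V$ have columns $\partial_{w_i}\nabla_\theta g$. The *gain* of the configuration is $\mathcal G=\|H^{-1}B\|$.

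**Lemma 3.5 (Oscillation).** For every configuration there is a validation set such that the following hold whenever $\eta<\mathcal G^2/2$ and $\delta\ge2\eta$.

(a) For some $\lambda>0$, the flow on the closed cube has a nonconstant periodic orbit. For this $\lambda$ there are $R,c>0$ such that, for every sufficiently large $T$, some solution with $w(0)\in\mathbb R^n$ and $\|\theta(0)\|,\|\zeta(0)\|\le R$ satisfies

$$
\mathbb E_t\|\nabla\Phi(w(t))\|^2\ge c,\qquad \mathbb E_t\|\nabla F(w(t))\|^2\ge c.
$$

(b) For every sufficiently large $\lambda$, the flow has a linearly unstable rest point whose component $w\in\mathbb R^n$ minimizes both $F$ and $\Phi$ globally.

Part (a) rules out (2), and also every slower rate that is uniform over the same initial points.

## 4 Main Results

Each upper bound is proved in three steps.

- **S1.** Confine the tracker to a region that does not depend on the motion of $w$.
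- **S2.** Bound $\mathcal D/\|r\|$ on that region.
- **S3.** Apply Lemma 3.2.

Each lower bound comes from a configuration whose gain matches the bound in S2. The proofs are in Appendices C and D.

### 4.1 Two Classes

Define

$$
\Psi(\rho)=\begin{cases}1&\text{(i) if }\langle a_i,a_j\rangle\ge0\text{ for all }i,j,\\ \log(1/\rho)&\text{(ii) if the data are separable and some }\langle a_i,a_j\rangle<0,\\ \rho^{\,b-1}&\text{(iii) if the data are nonseparable.}\end{cases}
$$

The cases are disjoint, because in case (i) the vector $\sum_ia_i$ separates the data.

**Theorem 4.1.** Let $q=2$, and let Assumptions 2.1 and 2.3 hold. There are $K,\rho_0>0$, depending only on the training set, such that for every $\rho\le\rho_0$:

1. Every $\eta\ge K\Psi(\rho)^2$ is admissible.
2. There is a validation set for which conclusions (a) and (b) of Lemma 3.5 hold for all $\eta\le\Psi(\rho)^2/K$ and $\delta\ge2\eta$.

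In particular, $\eta_*(\rho)\asymp\Psi(\rho)^2$.

The same quantity measures the largest influence that the weights can have on the fitted model.

**Corollary 4.2.** In the setting of Theorem 4.1, the Lipschitz constant of $w\mapsto\theta^*(w)$ is $\Theta(\Psi(\rho))$.

The exponent jumps when separability is lost.

**Corollary 4.3.** In case (iii), the possible values of the exponent $2(1-b)$ are exactly the numbers in $[2/3,2)$. If $d\ge2$ and any $d$ signed examples are linearly independent, the exponent is at least $2-4/(d+1)$.

Thus the exponent $2$ of [1] is the best one that is valid for all training sets, although no training set attains it. For data in general position, the threshold is either at most polylogarithmic or at least of order $\rho^{-2+4/(d+1)}$. With uniformly random labels, Cover's theorem [20] places this transition at $n\approx2d$.

### 4.2 Several Classes

**Theorem 4.4.** Let Assumption 2.1 hold.

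1. If the training set is separable with margin $\gamma$, every $\eta\ge100\gamma^{-4}\log^2(q/\rho)$ is admissible.
2. If it is nonseparable, every $\eta\ge K\rho^{-2/(1+b)}$ is admissible.

The first bound does not depend on $n$ or $d$ except through the margin. It applies whenever the features are linearly independent, however corrupted the labels are.

**Remark 4.5.** The constant in the rate can be improved in the same way. For $\lambda\ge1$, the variable $\theta$ descends $(g+f/\lambda)/2$. This is a weighted logistic objective on the pooled training and validation data, with total weight at most one and ridge $\rho/2$. Lemmas 3.3 and 3.4 therefore bound $C_y$ as well. If the pooled data are separable and $\theta(0)=\zeta(0)=0$, then $\delta,\eta\ge K'\Lambda^2$ gives $\mathbb E_t\|\nabla\Phi\|^2\le2W(0)/T$, where $K'$ depends only on the pooled data.

### 4.3 Label Smoothing

The growth in Theorem 4.1 requires margins that tend to infinity, which label smoothing prevents. Let $p_{ik}=e^{-\langle a_{ik},\theta\rangle-\ell_i(\theta)}$ be the predicted probabilities. For $\varepsilon\in(0,1)$, set $\pi_0=1-\varepsilon+\varepsilon/q$ and $\pi_k=\varepsilon/q$ for $k\ge1$. The smoothed loss is $\ell_i^\varepsilon=-\sum_k\pi_k\log p_{ik}$.

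**Theorem 4.6.** Let Assumption 2.1 hold, and replace each training loss by $\ell_i^\varepsilon$. There is $K_\varepsilon$, depending only on $\varepsilon$ and the training set, such that every $\eta\ge K_\varepsilon$ is admissible for every $\rho$.

## 5 Conclusion

The time-scale separation needed for hypercleaning is determined by the position of the origin relative to the signed training examples. For two classes this gives three regimes, each with matching bounds.

The results have three limits. First, they are asymptotic in $\rho$ and the constants can be large, so they do not conflict with the experiments of [1] at $\rho=0.05$ and $0.02$. Second, the validation set in the lower bound depends on $\rho$. The periodic orbit generally lies on a face of the weight cube, and we show only that interior solutions follow it for arbitrarily long times. Third, the exact exponent for nonseparable data with $q\ge3$ remains open.

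## References

[1] H. Lee, J. Kwon, D. Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898, 2026.

[2] L. Franceschi, M. Donini, P. Frasconi, M. Pontil. Forward and reverse gradient-based hyperparameter optimization. ICML, 2017.

[3] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.

[4] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[5] T. T. Doan. Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems. arXiv:2112.09579, 2021.

[6] T. Fiez, L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

[7] H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. ICML, 2022.

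[8] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

[9] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

[10] Surrogate tracking for single-loop Hessian-free bilevel optimization: sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.

[11] A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.

[12] Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. COLT, 2019.

[13] R. M. Freund, P. Grigas, R. Mazumder. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727, 2018.

[14] I. I. Dikin. On the speed of an iterative process. Upravlyaemye Sistemy 12, 1974.

[15] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl. 112, 1989.

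[16] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. 38, 1990.

[17] H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc. 26, 1970.

[18] S.-N. Chow, J. Mallet-Paret, J. A. Yorke. Global Hopf bifurcation from a multiple eigenvalue. Nonlinear Anal. 2, 1978.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.

[20] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 1965.

## Appendix A. Auxiliary Lemmas

### A.1 Derivatives and Two Facts from Linear Algebra

Set

$$
m_\alpha=\langle a_\alpha,\theta\rangle,\qquad u_{ik}=\omega_ip_{ik},\qquad h_{ikl}=\omega_ip_{ik}p_{il},\qquad v_{ikl}=a_{ik}-a_{il}.
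$$

Differentiation gives

$$
\nabla_\theta g=\rho\theta-\sum_\alpha u_\alpha a_\alpha,\qquad \nabla_\theta u_{ik}=-\sum_lh_{ikl}v_{ikl},\qquad \nabla^2_{\theta\theta}g=\rho I+\sum_i\sum_{k<l}h_{ikl}v_{ikl}v_{ikl}^\top. \tag{3}
$$

For $\alpha=(i,k)$ we write $h_\alpha=h_{ik0}=u_\alpha p_{i0}$. Note that $v_{ik0}=a_\alpha$ and $u_\alpha\le\omega_i\min\{1,e^{-m_\alpha}\}$.

**Lemma A.1 ([14, 15, 16]).** If a matrix $A$ has full column rank, there is $\chi<\infty$ such that $\|DAx\|\le\chi\|A^\top DAx\|$ for every $x$ and every nonnegative diagonal matrix $D$.

The cited statement is the uniform boundedness of $(A^\top DA)^{-1}A^\top D$ over positive diagonal $D$. The form above follows by transposition and continuity.

**Lemma A.2.** Every nonnegative vector $(u_\alpha)$ can be written as $u=\sum_S\mu_Sc^S+y$, where $S$ ranges over the positive circuits, $\mu_S\ge0$, $y\ge0$, and $\|y\|_1\le K\|\sum_\alpha u_\alpha a_\alpha\|$.

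*Proof.* While the support contains a positive circuit $S$, subtract the largest multiple of $c^S$ that keeps the vector nonnegative. Each step shrinks the support and preserves $\sum_\alpha u_\alpha a_\alpha$. At the end, the convex hull of the vectors in the support of the remainder $y$ avoids the origin. There are finitely many such hulls, so their distances from the origin are at least $1/K$. Hence $\|\sum_\alpha y_\alpha a_\alpha\|\ge\|y\|_1/K$. ∎

### A.2 Proof of Lemma 3.2

Let $G$ stand for $G(w,\zeta)$. Then $\dot w=-(\nabla_w\mathcal L_\lambda-\lambda\nabla_wG)$ and $\nabla_wW=\nabla_w\mathcal L_\lambda+\lambda\nabla_wG$. Therefore

$$
\dot W=-\|\nabla_w\mathcal L_\lambda\|^2-\delta\|\nabla_\theta\mathcal L_\lambda\|^2+\lambda^2\bigl(\|\nabla_wG\|^2-\eta\|r\|^2\bigr).
$$

By the envelope theorem, $\partial_{w_i}G=(1-s_i)\omega_i(\ell_i(\zeta)-\ell_i(\theta^*))$. Thus $\|\nabla_wG\|\le\mathcal D$, and the last term is nonpositive for $t\ge t_0$. By Cauchy–Schwarz,

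$$
\|\nabla\Phi\|^2\le\bigl(\|\nabla_w\mathcal L_\lambda\|+C_y\|\nabla_\theta\mathcal L_\lambda\|\bigr)^2\le-(1+C_y^2/\delta)\,\dot W.
$$

Integrating and using $W\ge0$ proves the first claim.

The losses are $2$-Lipschitz, with or without smoothing, and $\mathcal L_\lambda$ is $\lambda\rho$-strongly convex in $\theta$. Hence

$$
\|\nabla_w\mathcal L_\lambda-\nabla\Phi\|\le2\lambda\|\theta-\theta^*_\lambda\|\le(2/\rho)\|\nabla_\theta\mathcal L_\lambda\|.
$$

Finally, $\nabla\Phi$ is bounded on the closed cube, which controls the integral over $[0,t_0]$. The variables $\theta,\zeta$ are bounded in terms of $R$ and the parameters, so $W(t_0)$ is bounded uniformly in $w(0)$. This gives (2). ∎

### A.3 Proof of Lemma 3.3

Let $\mathcal X$ be the finite family of all intersections of the subspaces $v_j^\perp$, including $\mathbb R^d$. Let $P_X$ be the orthogonal projection onto $X\in\mathcal X$, and let $\epsilon>0$ be a lower bound for the nonzero numbers $\|P_Xv_j\|$. Define

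$$
M_0=0,\qquad M_{k+1}=M_k+\epsilon^{-2}\bigl(2+\sqrt{M_k}\bigr)^2,\qquad U(\zeta)=\max_{X\in\mathcal X}\bigl(\|P_X\zeta\|^2+L^2M_{\operatorname{codim}X}\bigr).
$$

With $M=M_d$ we have $\|\zeta\|^2\le U(\zeta)\le\|\zeta\|^2+ML^2$.

Suppose that $X$ attains the maximum and has codimension $k$. We claim that

$$
\langle v_j,P_X\zeta\rangle>0\quad\Longrightarrow\quad\langle v_j,\zeta\rangle>L. \tag{4}
$$

Comparing $X$ with $\mathbb R^d$ gives $\|\zeta-P_X\zeta\|\le L\sqrt{M_k}$. If $\langle v_j,P_X\zeta\rangle>0$, then $X'=X\cap v_j^\perp$ has codimension $k+1$. Comparing $X$ with $X'$ gives

$$
\frac{\langle v_j,P_X\zeta\rangle^2}{\|P_Xv_j\|^2}=\|P_X\zeta\|^2-\|P_{X'}\zeta\|^2\ge L^2(M_{k+1}-M_k).
$$

Hence $\langle v_j,P_X\zeta\rangle\ge L(2+\sqrt{M_k})$ and $\langle v_j,\zeta\rangle\ge2L$. This proves (4).

By (4), the vectors with $\langle v_j,P_X\zeta\rangle>0$ have total coefficient at most $\rho$. So for every maximizing $X$,

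$$
\frac d{dt}\|P_X\zeta\|^2\le2\rho\|P_X\zeta\|-2\rho\|P_X\zeta\|^2\le\rho\bigl(1-\|P_X\zeta\|^2\bigr)\le\rho\bigl(1+ML^2-U\bigr).
$$

The function $U(\zeta(t))$ is locally Lipschitz, and its right derivative is the largest of these derivatives. Grönwall's inequality gives $U(\zeta(t))\le1+ML^2+e^{-\rho t}\|\zeta(0)\|^2$. ∎

### A.4 Proof of Lemma 3.4

Let $\Delta=\zeta-\theta^*$, and let a bar denote the average over the segment from $\theta^*$ to $\zeta$. Strong convexity gives $\rho\|\Delta\|\le\|r\|$.

**[Step 1: the forces vary little on the segment.]** By (3),

$$
r=\rho\Delta+\sum_i\sum_{k<l}\bar h_{ikl}\langle v_{ikl},\Delta\rangle v_{ikl}.
$$

Apply Lemma A.1 to the matrix whose rows are the $v_{ikl}$ and the coordinate vectors, with diagonal weights $\bar h_{ikl}$ and $\rho$. This gives

$$
\bar h_{ikl}\,|\langle v_{ikl},\Delta\rangle|\le K\|r\|. \tag{5}
$$

By the second identity in (3), each $u_\alpha$ varies by at most $K\|r\|$ on the segment. Let $\underline u_\alpha$ be its minimum there. Since $\omega_i\nabla\ell_i=-\sum_ku_{ik}a_{ik}$ and $\sum_\alpha u_\alpha(\theta^*)a_\alpha=\rho\theta^*$, we obtain

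$$
\mathcal D\le\sum_\alpha\underline u_\alpha|\langle a_\alpha,\Delta\rangle|+K\|r\|\|\Delta\|,\qquad \Bigl\|\sum_\alpha\underline u_\alpha a_\alpha\Bigr\|\le\rho\|\theta^*\|+K\|r\|.
$$

**[Step 2: reduction to one circuit.]** Decompose $\underline u=\sum_S\mu_Sc^S+y$ by Lemma A.2. The remainder contributes at most

$$
\|y\|_1\|\Delta\|\le K\bigl(\rho\|\theta^*\|+\|r\|\bigr)\|\Delta\|\le K\bigl(\|\theta^*\|+\|\Delta\|\bigr)\|r\|.
$$

For separable data there are no positive circuits, and the proof is complete. Otherwise it remains to show, for each $S$ with $\mu_S>0$, that

$$
\mu_S|\langle a_\alpha,\Delta\rangle|\le K\rho^{\beta-1}\|r\|\qquad(\alpha\in S). \tag{6}
$$

**[Step 3: a loaded circuit supplies curvature.]** Let $\nu=\mu_S\min_{\alpha\in S}c^S_\alpha$. On the whole segment, $\nu\le u_\alpha\le\min\{1,e^{-m_\alpha}\}$ for $\alpha\in S$. Hence $m_\alpha\le L:=\log(1/\nu)$, and $L\ge0$.

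At each point of the segment, at most one $\alpha\in S$ has $m_\alpha<-L(1-b)/b$. Indeed, suppose two indices do, and let $b'\ge b$ be the sum of their barycentric coordinates. Then

$$
0=\sum_{\alpha\in S}c^S_\alpha m_\alpha<(1-b')L-b'L\,\frac{1-b}b=L\Bigl(1-\frac{b'}b\Bigr)\le0,
$$

a contradiction.

Every other index has $e^{m_\alpha}\ge\nu^{1/b-1}$. If $q=2$, then $p_{i0}=\sigma(m_\alpha)\ge\frac12\nu^{1/b-1}$. If $q\ge3$, then $p_{i0}=p_{ik}e^{m_\alpha}\ge\nu^{1/b}$. In both cases

$$
h_\alpha=u_\alpha p_{i0}\ge\tfrac12\nu^{1/\beta}.
$$

The parts of the segment on which different indices are exceptional are disjoint. So at most one index is exceptional on more than half of it, and all the others have $\bar h_\alpha\ge\frac14\nu^{1/\beta}$. For these indices, (5) gives

$$
|\langle a_\alpha,\Delta\rangle|\le K\nu^{-1/\beta}\|r\|.
$$

The relation $\sum_Sc^S_\alpha a_\alpha=0$ extends this bound to the remaining index.

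We also have $|\langle a_\alpha,\Delta\rangle|\le\|r\|/\rho$. The geometric mean of the two bounds, with weights $\beta$ and $1-\beta$, gives $|\langle a_\alpha,\Delta\rangle|\le K\nu^{-1}\rho^{\beta-1}\|r\|$. Since $\mu_S\le K\nu$, this proves (6). ∎

## Appendix B. Proof of Lemma 3.5

We use the following local form of the Hopf theorem for a nonzero crossing number.

**Theorem B.1 ([18]).** Let a smooth family of vector fields, indexed by $\kappa$, have a common rest point with Jacobian $A(\kappa)$. Suppose that:

- $A(\kappa_0)$ is invertible;
- $A(\kappa)$ has no eigenvalue on the imaginary axis for $\kappa\ne\kappa_0$ near $\kappa_0$;
- the number of eigenvalues with positive real part differs on the two sides of $\kappa_0$.

Then nonconstant periodic orbits exist for parameters arbitrarily close to $\kappa_0$.

**[Step 1: the validation set.]** Let $a=(\log2)\bar\theta/\|\bar\theta\|^2$, so that $\|a\|\le1$. Take the signed validation examples $a,a,-a$, together with $\pm e$ for each $e$ in an orthonormal basis of $V\cap\bar\theta^\perp$.

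The function $2\log(1+e^{-m})+\log(1+e^m)$ is minimized at $m=\log2$. Thus $f$ depends only on $P_V\theta$, and its restriction to $V$ has the unique minimizer $\bar\theta$, with Hessian $Q\succ0$ there.

The set

$$
\mathcal M=\{(s,\theta,\zeta):\ s_I\in(0,1)^I,\ s_i=\bar s_i\ (i\notin I),\ \theta,\zeta\in V\}
$$

is invariant, and $(\bar s,\bar\theta,\bar\theta)$ is a rest point for every $\lambda$. The columns of $B$ are $-(1-\bar s_i)u_ia_i$, so $B$ is invertible.

**[Step 2: the linearization.]** Rescale time by $\lambda$ and set $\kappa=1/\lambda$. In the coordinates $(w_I,\theta,\zeta)$ on $\mathcal M$, the linearized flow is

$$
\dot w=-B^\top(\theta-\zeta),\qquad \dot\theta=-\delta\bigl(Bw+(H+\kappa Q)\theta\bigr),\qquad \dot\zeta=-\eta(Bw+H\zeta).
$$

Call its matrix $A(\kappa)$. Eliminating $\theta$ and $\zeta$ shows that a number $z$ with $\operatorname{Re}z\ge0$ is an eigenvalue exactly when

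$$
N(z)=zI+B^\top\bigl[(z/\eta+H)^{-1}-(z/\delta+H+\kappa Q)^{-1}\bigr]B
$$

is singular. We need three facts.

*Zero is not an eigenvalue for $\kappa>0$.* Indeed, $N(0)=B^\top[H^{-1}-(H+\kappa Q)^{-1}]B\succ0$.

*For large $\kappa$, all eigenvalues have negative real part.* Let $x$ be a complex unit vector and $\operatorname{Re}z\ge0$. The number $z+(Bx)^*(z/\eta+H)^{-1}Bx$ has positive real part, and its modulus tends to infinity with $|z|$, uniformly in $x$. By compactness, its modulus has a positive lower bound. The remaining term of $x^*N(z)x$ has modulus at most $\|B\|^2\|Q^{-1}\|/\kappa$. So $N(z)$ is nonsingular for large $\kappa$.

*For small $\kappa$, some eigenvalue has positive real part.* At $\kappa=0$ and real $z>0$,

$$
\frac{N(z)}z=I-\Bigl(\frac1\eta-\frac1\delta\Bigr)B^\top(z/\eta+H)^{-1}(z/\delta+H)^{-1}B.
$$

This matrix is symmetric and tends to $I$ as $z\to\infty$. As $z\downarrow0$, its least eigenvalue tends to

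$$
1-(1/\eta-1/\delta)\mathcal G^2\le1-\mathcal G^2/(2\eta)<0.
$$

Hence $A(0)$ has a positive eigenvalue, and the claim follows by continuity of the spectrum.

**[Step 3: a periodic orbit.]** The polynomial $\det(A(\kappa)\otimes I+I\otimes A(\kappa))$ is the product of all sums of two eigenvalues. It vanishes whenever there is an eigenvalue on the imaginary axis, and it is nonzero for large $\kappa$. So only finitely many $\kappa>0$ have such an eigenvalue. The number of unstable eigenvalues changes across one of them. Theorem B.1 gives a nonconstant periodic orbit in $\mathcal M$ for some $\lambda>0$.

**[Step 4: proof of (a).]** For weights on this face, $\theta^*$ and $\theta^*_\lambda$ lie in $V$. We have

$$
\partial_{w_i}\Phi=\lambda(1-s_i)\omega_i\bigl(\ell_i(\theta^*_\lambda)-\ell_i(\theta^*)\bigr),\qquad \nabla_{w_I}F=-B^\top H^{-1}\nabla f(\theta^*),
$$

where $B$ and $H$ are now evaluated at $(s,\theta^*(s))$ and remain invertible.

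Each $\ell_i$ is a strictly decreasing function of $\langle a_i,\theta\rangle$. So $\nabla\Phi=0$ forces $\theta^*_\lambda=\theta^*$, and hence $\nabla f(\theta^*)=0$. The equation $\nabla F=0$ also forces $\nabla f(\theta^*)=0$. In either case $\theta^*=\bar\theta$, and then $s=\bar s$ by (3) and the independence of $(a_i)_{i\in I}$.

The periodic orbit cannot have $s\equiv\bar s$, because $\theta$ and $\zeta$ would then follow gradient flows and be constant. Therefore $\|\nabla\Phi\|^2$ and $\|\nabla F\|^2$ have positive means over a period. Their averages over $[0,T]$ are at least some $2c>0$ whenever $T$ exceeds the period.

Fix such a $T$. Move the initial weights slightly into $(0,1)^n$, leaving $\theta(0)$ and $\zeta(0)$ unchanged. By continuous dependence on initial data, both averages remain at least $c$.

**[Step 5: proof of (b).]** Fix $\lambda$ so large that $A(1/\lambda)$ has an unstable eigenvalue. Since $\mathcal M$ is invariant, this is also an eigenvalue of the full Jacobian in the coordinates $(s,\theta,\zeta)$.

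The map $w_I\mapsto P_V\theta^*$ has the invertible derivative $-H^{-1}B$ at $\bar s$. Move the coordinates outside $I$ slightly into $(0,1)$. The implicit function theorem then gives points $s\in(0,1)^n$, arbitrarily close to $\bar s$, with $P_V\theta^*(s)=\bar\theta$.

At such a point $\nabla f(\theta^*)=0$, so $(s,\theta^*,\theta^*)$ is a rest point. It minimizes $F$ and $\Phi$, because $\min f\le\Phi\le F$ everywhere and $F=\min f$ there. Its Jacobian has an unstable eigenvalue once $s$ is close enough to $\bar s$. ∎

## Appendix C. Two Classes

### C.1 Proof of Theorem 4.1: Upper Bounds

**[S1: confinement.]** This step holds for every $q$. After rescaling time by $\eta\lambda$, the tracker satisfies $\dot\zeta=\sum_\alpha u_\alpha a_\alpha-\rho\zeta$. For $L=\log(q/\rho)$, the indices with $m_\alpha>L$ have total coefficient at most $qe^{-L}=\rho$.

Apply Lemma 3.3 to $\zeta$, and also to the constant curve $\theta^*(w)$ with frozen weights. We obtain

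$$
\|\theta^*(w)\|\le K\Lambda\quad\text{for all }w,\qquad \|\zeta(t)\|\le K\Lambda\quad\text{for }t\ge t_0, \tag{7}
$$

where $t_0\ge0$ is chosen so that $e^{-\eta\lambda\rho t_0}\max\{R,R^2\}\le1$.

In case (i) we have more. The identity $\rho\theta^*=\sum_ju_ja_j$ gives $\langle a_i,\theta^*\rangle\ge0$. In rescaled time, $\frac d{dt}\langle a_i,\zeta\rangle\ge-\rho\langle a_i,\zeta\rangle$. Hence $\langle a_i,\zeta\rangle\ge-1$ for $t\ge t_0$.

**[S2: conversion.]** In cases (ii) and (iii), Lemma 3.4 and (7) give $\mathcal D\le K\Psi\|r\|$. In case (iii) this uses $b\le2/3$, which implies $\Lambda\le K\rho^{b-1}$.

In case (i), all margins on the segment from $\theta^*$ to $\zeta$ are at least $-1$. Thus $u_i=h_i/\sigma(m_i)\le4h_i$ there, and (5) gives

$$
\mathcal D\le4\sum_i\bar h_i|\langle a_i,\Delta\rangle|\le K\|r\|.
$$

**[S3: absorption.]** By Lemma 3.2, every $\eta\ge K\Psi^2$ is admissible. ∎

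### C.2 Proof of Theorem 4.1: Lower Bounds

By Lemma 3.5, it suffices to find a configuration with $\mathcal G\ge\Psi/K$ for all small $\rho$. We prescribe $\bar\theta$ and forces $u_i\ge0$ with $\sum_iu_ia_i=\rho\bar\theta$, and set

$$
m_i=\langle a_i,\bar\theta\rangle,\qquad \bar s_i=nu_i(1+e^{m_i}).
$$

If $\bar s\in[0,1]^n$, then $\bar\theta=\theta^*(\bar s)$ by (3). Forces that are not mentioned are zero. For any $x\in V\setminus\{0\}$ and $j\in I$,

$$
\mathcal G\ge\frac{\|B^\top x\|}{\|Hx\|}\ge\frac{(1-\bar s_j)\,u_j\,|\langle a_j,x\rangle|}{\rho\|x\|+\sum_ih_i|\langle a_i,x\rangle|},\qquad h_i=u_i\sigma(m_i). \tag{8}
$$

**Case (i).** Take $I=\{1\}$, $\bar\theta=x=a_1/\|a_1\|$ and $u_1=\rho/\|a_1\|$. Then $\bar s_1=O(\rho)$, and (8) gives $\mathcal G\ge(1-\bar s_1)/2$.

**Case (ii).** Let $\langle a_j,a_{j'}\rangle<0$ and $I=\{j,j'\}$. The two vectors are independent by Assumption 2.3. Fix $y_j,y_{j'}>0$ such that $\vartheta=y_ja_j+y_{j'}a_{j'}$ satisfies $\langle a_j,\vartheta\rangle<0$ and $\|\vartheta\|=1/2$. Take $\bar\theta=\Lambda\vartheta$ and $u_i=\rho\Lambda y_i$ for $i\in I$.

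Then $0<\bar s_i=O(\Lambda\sqrt\rho)$ for $i\in I$, so this is a configuration for small $\rho$. Moreover $h_j\le u_je^{m_j}=o(\rho)$. Choose a unit vector $x\in V$ orthogonal to $a_{j'}$. In (8) the numerator is $\Theta(\rho\Lambda)$ and the denominator is $\Theta(\rho)$. Hence $\mathcal G\ge\Lambda/K$.

**Case (iii).** Choose a positive circuit $S$, with coordinates $c$, and indices $j\ne j'$ in $S$ with $c_j+c_{j'}=b$. Let $S'=S\setminus\{j,j'\}$, which is nonempty. Pick $o\in S'$ and let $I=S\setminus\{o\}$. Then $(a_i)_{i\in I}$ is a basis of $V=\operatorname{span}\{a_i:i\in S\}$.

The map $\theta\mapsto(\langle a_i,\theta\rangle)_{i\in S}$ is a bijection from $V$ onto $c^\perp$. Since $(1-b)b+b(b-1)=0$, there is $\vartheta\in V$ with

$$
\langle a_i,\vartheta\rangle=b\quad(i\in S'),\qquad \langle a_j,\vartheta\rangle=\langle a_{j'},\vartheta\rangle=b-1.
$$

The vectors indexed by $S'$ are independent. So there is also $\vartheta_0\in V$ with

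$$
\langle a_o,\vartheta_0\rangle=0,\qquad \langle a_i,\vartheta_0\rangle=\log\frac{c_o}{2c_i}\quad(i\in S'\setminus\{o\}).
$$

Let $\bar\theta=\Lambda\vartheta+\vartheta_0$, and write $\bar\theta=\sum_{i\in I}y_ia_i$ with $y_i=O(\Lambda)$. Define

$$
u_o=\frac1{n(1+\rho^{-b})},\qquad u_i=\frac{c_i}{c_o}u_o+\rho y_i\quad(i\in I).
$$

The circuit relation gives $\sum_iu_ia_i=\rho\bar\theta$. Since $b<1$, we have $u_i=(1+o(1))\,c_i\rho^b/(nc_o)$ for all $i\in S$. Consequently,

$$
\bar s_o=1,\qquad \bar s_i\to\tfrac12\quad(i\in S'\setminus\{o\}),\qquad \bar s_j\asymp\bar s_{j'}\asymp\rho^b.
$$

Also $\|\bar\theta\|\ge b\Lambda$, so this is a configuration for small $\rho$.

For $i\in\{j,j'\}$ we have $h_i\le u_ie^{m_i}=O(\rho^b\rho^{1-b})=O(\rho)$. Choose a unit vector $x\in V$ orthogonal to $a_i$ for all $i\in S'$. Then $\langle a_j,x\rangle\ne0$, because the vectors indexed by $S'\cup\{j\}$ span $V$. In (8) the numerator is $\Theta(\rho^b)$ and the denominator is $\Theta(\rho)$. Hence $\mathcal G\ge\rho^{b-1}/K$. ∎

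### C.3 Proof of Corollary 4.2

Here let $H=\nabla^2_{\theta\theta}g$ and $B=\nabla^2_{\theta w}g$ denote the full matrices at $(w,\theta^*(w))$, so that $D\theta^*=-H^{-1}B$.

Step S2 of Appendix C.1 applies to every $\zeta$ within distance one of $\theta^*$. It gives $\|\nabla_wG(w,\zeta)\|\le K\Psi\|r\|$. Put $\zeta=\theta^*+\epsilon x$, divide by $\epsilon$, and let $\epsilon\downarrow0$. We get $\|B^\top x\|\le K\Psi\|Hx\|$ for all $x$, that is, $\|D\theta^*\|\le K\Psi$.

Conversely, $H^{-1}B$ extends continuously to the closed cube. At the configurations of Appendix C.2 its norm is at least $\Psi/K$. ∎

### C.4 Proof of Corollary 4.3

The two smallest of $N$ positive numbers with sum one add up to at most $2/N$. Under Assumption 2.3 every positive circuit has $N\ge3$, so $0<b\le2/3$. In general position $N=d+1$, so $b\le2/(d+1)$.

For $t\in(0,2/3]$, the three vectors $\frac12(t,0)$ and $\frac12(t-1,\pm1)$ form a positive circuit with coordinates $(1-t,t/2,t/2)$. This training set has $b=t$. ∎

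## Appendix D. Several Classes and Label Smoothing

### D.1 Proof of Theorem 4.4

For nonseparable data, $\beta\ge b/(1+b)$ and $\Lambda\le K\rho^{-1/(1+b)}$. Lemma 3.4 and (7) give $\mathcal D\le K\rho^{-1/(1+b)}\|r\|$ for $t\ge t_0$. Lemma 3.2 then proves part 2.

For part 1, let $e$ be a unit vector that separates the data with margin $\gamma$.

**[S1: confinement.]** Set $L=\log(q/\rho)$ and $z=Le/\gamma$, so that $\|z\|\ge1$. Each $\ell_i(z)$ is at most $\rho$. Hence $g(w,z)\le\rho+\frac\rho2\|z\|^2$ for every $w$. Since $\frac\rho2\|\theta^*\|^2\le g(w,z)$, we get $\|\theta^*\|\le2L/\gamma$.

In rescaled time, strong convexity and $g\ge0$ give

$$
\frac d{dt}\|\zeta-z\|^2\le2g(w,z)-\rho\|\zeta-z\|^2\le\rho\bigl(2+\|z\|^2-\|\zeta-z\|^2\bigr).
$$

After a time depending only on $R$ and the parameters, $\|\zeta-z\|^2\le3+\|z\|^2\le4\|z\|^2$. From then on $\|\zeta\|\le3L/\gamma$.

**[S2: conversion.]** Pair the first identity in (3) with $e$. For every $\xi$,

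$$
\gamma\sum_i\omega_i\|\nabla\ell_i(\xi)\|\le\gamma\sum_\alpha u_\alpha(\xi)\le\rho\|\xi\|+\|\nabla_\theta g(w,\xi)\|.
$$

By convexity, $|\ell_i(\zeta)-\ell_i(\theta^*)|\le(\|\nabla\ell_i(\zeta)\|+\|\nabla\ell_i(\theta^*)\|)\|\Delta\|$. Using $\rho\|\Delta\|\le\|r\|$ and $\|\Delta\|\le\|\zeta\|+\|\theta^*\|$, we obtain

$$
\mathcal D\le\frac{\rho\|\zeta\|+\rho\|\theta^*\|+\|r\|}\gamma\,\|\Delta\|\le\frac{2(\|\zeta\|+\|\theta^*\|)}\gamma\|r\|\le\frac{10L}{\gamma^2}\|r\|.
$$

**[S3: absorption.]** Lemma 3.2 applies for $\eta\ge100L^2/\gamma^4$. ∎

### D.2 Proof of Theorem 4.6

Here $g$, $\theta^*$, $r$ and $\mathcal D$ refer to the smoothed losses. Each $\ell_i^\varepsilon-\ell_i$ is linear, so the Hessian in (3) is unchanged and (5) still holds.

**[S1: confinement.]** We have

$$
-\nabla\ell^\varepsilon_i=\sum_k(p_{ik}-\pi_k)a_{ik}=\sum_{k,l}p_{ik}\pi_l\,v_{ikl}=\sum_{k\ne l}(p_{ik}\pi_l-p_{il}\pi_k)_+\,v_{ikl}.
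$$

A coefficient in the last sum is positive only if

$$
e^{\langle v_{ikl},\theta\rangle}=p_{il}/p_{ik}<\pi_l/\pi_k\le q/\varepsilon.
$$

Thus Lemma 3.3 applies to the vectors $v_{ikl}/2$ with $L=\log(q/\varepsilon)$. It places every $\theta^*(w)$, and $\zeta(t)$ for $t\ge t_0$, in a ball whose radius depends only on $\varepsilon$ and the training set.

**[S2: conversion.]** On this ball the probabilities $p_{ik}$ are bounded below, so $\omega_i\le K_\varepsilon\bar h_{ik0}$. Using $|p_{ik}-\pi_k|\le1$ and (5), and enlarging $K_\varepsilon$ as needed,

$$
\mathcal D\le\sum_i\sum_{k\ge1}\omega_i|\langle a_{ik},\Delta\rangle|\le K_\varepsilon\|r\|.
$$

**[S3: absorption.]** The proof of Lemma 3.2 applies unchanged to the smoothed losses. It gives a threshold that does not depend on $\rho$. ∎
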